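\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}

\title{Exact conditions for consensus in averager-copier-voter models with opinion-dependent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The averager-copier-voter model of Xue and Roy is studied when the network matrix is picked at each step from a family $\cG$ of stochastic matrices, with full knowledge of the past. If the agents' types may be switched in the same way, the opinions are shown to converge almost surely under all such rules exactly when $\cG$ is cut-balanced and an associated graph on sets of agents has no cycles other than loops. No self-confidence, lower bound on the weights, or compactness is assumed. Necessary and sufficient conditions for consensus are then obtained for switching types and, when $\cG$ is closed, for each fixed assignment of types. Both contain the known result for a single ergodic matrix. Finally, for $n$ agents of fixed types, $m_v\ge1$ of them voters, the worst-case expected consensus time on rewired paths is shown to have order $n^2(n-m_v+1)$, for any fixed edge weight in $(0,1/3]$ and tolerance in $(0,1/2)$.
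\end{abstract}

\section{Introduction}

In many social and engineered networks, who listens to whom depends on the opinions currently held. For agents that average, such feedback is well understood. If every group's influence on the rest is returned up to a constant factor (cut-balance), and the self-weights are bounded away from zero, then the opinions converge however the network varies \cite{ht,tnprod,bm}. Feedback adds no difficulty there, since a trajectory generated by feedback is also generated by a sequence of matrices fixed in advance. This reduction is not available for agents that update at random, because the network can react to the outcomes of their choices.

Xue and Roy \cite{xr} introduced a hybrid model in which averagers interact with agents that copy or vote at random. Their main theorem states that mean-square consensus is reached when the network matrix is fixed and ergodic (irreducible and aperiodic). Shang gave further sufficient conditions for agents that move as random walkers \cite{shang1}, and for a filtered protocol with non-rational agents \cite{shang2}. The proof in \cite{xr} rests on a closed linear recursion for the first two moments, which is lost once the network depends on the opinions.

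In this paper, the sufficient condition of \cite{xr} is replaced by necessary and sufficient ones, and arbitrary feedback is allowed. Theorem \ref{th:main} identifies the families of network matrices for which the opinions converge under every rule for switching matrices and types. Corollary \ref{cor:cons} does the same for consensus. Cut-balance, which for averagers is only part of a sufficient condition, turns out to be necessary for the hybrid model. Theorem \ref{th:fixed} gives the exact consensus condition for a closed family and any fixed assignment of types. Theorem \ref{th:time} bounds the consensus time for fixed types with at least one voter, when the matrices share a positive stationary vector and satisfy a uniform cut condition. Theorem \ref{th:path} shows that, at a fixed tolerance, this bound has the correct order on rewired paths for every positive number of voters.

Several earlier ideas are used. The Lyapunov function below develops the geometrically weighted sums of sorted opinions of Hendrickx and Tsitsiklis \cite{ht}. The relay graph is a one-sided variant of the zero-flow graph, with which Touri and Nedi\'c characterized consensus for doubly stochastic averaging \cite{tnback}. Related combinatorial conditions on matrix products appear in \cite{cs,bo}, and averaging without self-confidence is treated in \cite{nowak}. Among stochastic models, the closest are those of \cite{tl,par,bgkm}. Touri and Langbort \cite{tl} allow history-dependent random averaging that is balanced only in conditional expectation, a case not treated here. They need the realized self-weights to be bounded below, which excludes copiers and voters. Parasnis et al.\ \cite{par} study copiers alone on a prescribed sequence of networks. Berenbrink et al.\ \cite{bgkm} bound the consensus time of the lazy voter model against an adversary who preserves degrees.

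\section{Hybrid Consensus Model with Feedback: Formulation}

Let $[n]=\{1,\dots,n\}$, $n\ge2$, be the set of agents, and let $\cG$ be a nonempty family of $n\times n$ row-stochastic matrices. The information available at time $k=0,1,\dots$ is described by a filtration $(\cF_k)$. The {\em opinion vector} $\bx[k]\in[0,1]^n$, the {\em network matrix} $G[k]=[g_{ij}[k]]\in\cG$, and the {\em type} of each agent at step $k$ are all $\cF_k$-measurable. Put $f_i[k]=\sum_j g_{ij}[k]x_j[k]$. Given $\cF_k$, the agents update independently by the three rules of \cite{xr}:

1) An {\em averager} sets $x_i[k+1]=f_i[k]$.

2) A {\em copier} polls agent $j$ with probability $g_{ij}[k]$, and sets $x_i[k+1]=x_j[k]$.

3) A {\em voter} sets $x_i[k+1]=1$ with probability $f_i[k]$, and $x_i[k+1]=0$ otherwise. This operation is called {\em rounding} $f_i[k]$.

Any such process is called a {\bf hybrid multi-agent network} (HMAN) {\bf over} $\cG$. It is {\em scheduled} if its initial state, matrices and types are nonrandom. It has {\em fixed types} if each agent keeps one prescribed type, and then $V$ denotes the set of voters. The model of \cite{xr} has fixed types and $\cG=\{G\}$. Note that if $\bx[k]$ is an HMAN, then so is $\one-\bx[k]$, with the same matrices and types.

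For $S,T\subseteq[n]$, write $\one_S$ for the indicator vector of $S$, and set
\[
G(T,S)=\sum_{i\in T}\sum_{j\in S}g_{ij},\qquad \Delta_G(S)=G(S,S^c)+G(S^c,S).
\]
Thus $G(T,S)$ is the weight that $T$ places on $S$. The level sets of an opinion vector are $S_\theta(\bx)=\{i:x_i>\theta\}$. Its range is $R(\bx)=\max_ix_i-\min_ix_i$, and $R[k]=R(\bx[k])$. The {\em persistent graph} is the undirected, possibly random, graph that joins $i$ and $j$ when $\sum_k(g_{ij}[k]+g_{ji}[k])=\infty$.

\section{Lyapunov Analysis and Conditions for Consensus}

The aim of this section is to determine which families force the agents to settle, and which force them to agree. Two notions of agreement are used, the first of which is equivalent to that of \cite{xr}.

\begin{definition}
An HMAN achieves {\em mean-square consensus} if $E(R[k]^2)\to0$, and {\em almost-sure consensus} if $R[k]\to0$ almost surely.
\end{definition}

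The second notion implies the first, by bounded convergence. The conditions on $\cG$ are as follows.

\begin{definition}
The family $\cG$ is {\em cut-balanced} if there is $K\ge1$ such that $G(S^c,S)\le K\,G(S,S^c)$ for all $G\in\cG$ and $S\subseteq[n]$. Its {\em relay graph} has the nonempty subsets of $[n]$ as vertices, with an arc $S\to T$ when
\[
\inf_{G\in\cG}G(T,S^c)=0 .
\]
The family is {\em relay-acyclic} if this graph has no directed cycles other than loops.
\end{definition}

An arc $S\to T$ means that $T$ can be made to listen almost exclusively to $S$. It implies $S\to T'$ for every nonempty $T'\subseteq T$. Since there are finitely many pairs of sets, there is $\delta\in(0,1]$ such that $G(T,S^c)\ge\delta$ for all $G\in\cG$ whenever $S,T$ are nonempty and $S\not\to T$. Put
\[
\beta=\frac{\delta}{2n},\qquad T_G(S)=\{i:\ G(\{i\},S^c)<\beta\}.
\]
Then $T_G(\emptyset)=\emptyset$ and $G(T_G(S),S^c)<\delta$. Hence, for every family $\cG$ and every $G\in\cG$,
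\begin{equation}\label{eq:T}
T_G(S)=\emptyset\quad\text{or}\quad S\to T_G(S).
\end{equation}

The main result can now be stated.

\begin{theorem}\label{th:main}
For any family $\cG$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cG$ is cut-balanced and relay-acyclic.
\item[(b)] There is $C<\infty$ such that every HMAN over $\cG$ satisfies
\[
E\sum_{k\ge0}\Big(\|\bx[k+1]-\bx[k]\|_1+\sum_{i,j}g_{ij}[k]\,\big|x_i[k]-x_j[k]\big|\Big)\le C .
\]
\item[(c)] In every HMAN over $\cG$, $\bx[k]$ converges almost surely.
\item[(d)] In every scheduled HMAN over $\cG$ without copiers, $\bx[k]$ converges with positive probability.
\end{itemize}
When these hold, agents in the same component of the persistent graph almost surely have the same limit.
\end{theorem}

\begin{IEEEproof}
Steps 1--4 show that (a) implies (b), by building one bounded function of the opinions that increases on average under all three update rules. Step 5 shows that (d) implies (a).

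{\em Step 1: ranking the sets of agents.} Assume (a). For distinct nonempty sets, write $S\Rightarrow T$ if $T\subset S$ or $S\to T$. We claim that $\Rightarrow$ has no directed cycle.

A cycle would contain at least one arc that is not an inclusion. Let $S_q\to T_q$, $q=1,\dots,p$, be these arcs in cyclic order. Then $S_{q+1}\subseteq T_q$, and so $S_q\to S_{q+1}$, with indices modulo $p$. The sets $S_q$ are distinct, so relay-acyclicity forces $p=1$. Thus $S\to T$ for some $T\supsetneq S$. For each $\epsilon>0$ there is then $G\in\cG$ with $G(T,S^c)<\epsilon$. This matrix has $G(S,S^c)<\epsilon$ and $G(S^c,S)\ge G(T\setminus S,S)>1-\epsilon$, contradicting cut-balance.

A topological ordering now gives a bijection $r$ from the subsets of $[n]$ to $\{0,\dots,2^n-1\}$ such that $r(\emptyset)=0$, and $r(T)<r(S)$ whenever $S\Rightarrow T$.

Fix $G\in\cG$ and $S\subseteq[n]$. Let $S'$ be the random set that contains each $i$ independently with probability $p_i=G(\{i\},S)$. We claim that, with $c=\beta^n/(n+K)$,
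\begin{equation}\label{eq:rank}
P(S'\ne S)\le\Delta_G(S),\qquad P\big(r(S')<r(S)\big)\ge c\,\Delta_G(S).
\end{equation}
The first inequality is a union bound. For the second, let $T=T_G(S)$. Each coordinate of $\one_{S'}$ agrees with that of $\one_T$ with probability at least $\beta$. If $T\neq S$, then $r(T)<r(S)$ by (\ref{eq:T}), and $P(S'=T)\ge\beta^n\ge c\Delta_G(S)$ because $\Delta_G(S)\le n$. If $T=S$, then
\[
\sum_{i\in S}P(S'=S\setminus\{i\})\ge\beta^{n-1}\sum_{i\in S}(1-p_i)=\beta^{n-1}G(S,S^c)\ge\frac{\beta^{n-1}}{1+K}\Delta_G(S).
\]
This proves (\ref{eq:rank}).

{\em Step 2: averagers and copiers.} Put $\rho=c/3$, $\mu=\rho^{2^n}$ and $\psi(S)=\rho^{r(S)}$. A drop in rank multiplies $\psi$ by at least $1/\rho$, while any other change loses at most $\psi(S)$. Hence (\ref{eq:rank}) gives
\begin{equation}\label{eq:psi}
E\psi(S')-\psi(S)\ge\psi(S)\big((\rho^{-1}-1)c-1\big)\Delta_G(S)\ge\mu\,\Delta_G(S).
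\end{equation}
If neither of $S,T$ contains the other, then $S\cap T$ has lower rank than both, so $\psi(S\cap T)\ge\psi(S)+\psi(T)$. It follows that $\phi=1-\psi$ is submodular, that is, $\phi(S\cap T)+\phi(S\cup T)\le\phi(S)+\phi(T)$ for all $S,T$. Also $\phi(\emptyset)=0$. A theorem of Lov\'asz \cite{lov} states that, for any set function with these two properties,
\[
F(\bx)=\int_0^1\phi(S_\theta(\bx))\,d\theta
\]
is convex on $[0,1]^n$. Clearly $0\le F(\bx)\le\max_ix_i$. Adding an element to a set raises $\phi$ by at most $1$, and by at least $(1-\rho)\rho^{2^n-1}\ge\mu$. Therefore
\begin{equation}\label{eq:slope}
\text{raising one coordinate by $t$ raises $F$ by an amount in $[\mu t,t]$.}
\end{equation}

Define
\[
D_G(\bx)=\sum_{i,j}g_{ij}|x_i-x_j|=\int_0^1\Delta_G(S_\theta(\bx))\,d\theta .
\]
Let $\bz$ be obtained from $\bx$ by letting every agent copy under $G$. Then $S_\theta(\bz)$ has the law of $S'$ for $S=S_\theta(\bx)$. Integrating (\ref{eq:psi}) gives $EF(\bz)\le F(\bx)-\mu D_G(\bx)$. Now let $\by$ be obtained by letting some agents copy while the others average. Then $\by$ is the conditional expectation of $\bz$ given the polls of the copiers. By Jensen's inequality,
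\begin{equation}\label{eq:F}
EF(\by)\le F(\bx)-\mu D_G(\bx).
\end{equation}

{\em Step 3: voters.} Rounding can increase the mean of the convex function $F$, so $F$ is replaced by
\[
W=e^{-\lambda F},\qquad\lambda=8/\mu^2 .
\]
By (\ref{eq:slope}), rounding a coordinate of value $f$ multiplies $W$, on average, by at least
\[
q(f)=(1-f)e^{\lambda\mu f}+fe^{-\lambda(1-f)} .
\]
For $f\le1/2$, we have
\[
q(f)\ge(1-f)(1+\lambda\mu f)\ge1+(\lambda\mu-2)f(1-f).
\]
For $f\ge1/2$, the bounds $e^{-t}\ge1-t$ and $e^{\lambda\mu/2}\ge1+4/\mu+\lambda$ give
\[
q(f)\ge1+(1-f)\big(e^{\lambda\mu/2}-1-\lambda\big)\ge1+4(1-f).
\]
In both cases,
\begin{equation}\label{eq:q}
q(f)\ge1+f(1-f).
\end{equation}

{\em Step 4: a full update.} Let $D_k=D_{G[k]}(\bx[k])$, and let $U_k$ be the sum of $f_i[k](1-f_i[k])$ over the voters of step $k$. Condition on $\cF_k$, and carry out the update in two stages. First the copiers copy and all other agents average, which produces $\by$. By Jensen's inequality and (\ref{eq:F}),
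\[
E(W(\by)\mid\cF_k)\ge W(\bx[k])e^{\lambda\mu D_k}\ge W(\bx[k])(1+D_k).
\]
Then the voters round their coordinates one at a time. These coordinates are the $\cF_k$-measurable numbers $f_i[k]$, so (\ref{eq:q}) yields
\[
E(W(\bx[k+1])\mid\cF_k)\ge W(\bx[k])(1+D_k)(1+U_k)\ge W(\bx[k])+e^{-\lambda}(D_k+U_k).
\]
Summing over time, and using $W\le1$ and $1-W\le\lambda F$, we obtain
\begin{equation}\label{eq:sum}
E\Big(\sum_{t\ge k}(D_t+U_t)\,\Big|\,\cF_k\Big)\le\lambda e^{\lambda}\max_ix_i[k].
\end{equation}
The first stage moves the opinion vector by at most $D_k$ in expected $1$-norm, and the second by $2U_k$. So (b) holds with $C=2\lambda e^\lambda$.

Under (b), the trajectory almost surely has finite length, which gives (c). Moreover, if $x_i[k]$ and $x_j[k]$ have different limits, finiteness of the series in (b) forces $\sum_k(g_{ij}[k]+g_{ji}[k])<\infty$. This is the last assertion of the theorem. That (c) implies (d) is trivial.

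{\em Step 5: necessity.} Suppose first that $\cG$ is not cut-balanced. As there are finitely many sets, there are a single set $S$ and matrices $G_1,G_2,\dots\in\cG$ with
\[
b_\ell:=G_\ell(S^c,S)>0,\qquad G_\ell(S,S^c)\le\frac{2^{-\ell-2}\,b_\ell}{n+1}.
\]
Let the agents of $S$ be averagers starting at $1/2$, and let the others be voters starting at $0$. In phase $\ell=1,2,\dots$, apply $G_\ell$ for $\lceil1/b_\ell\rceil$ steps. Since $b_\ell\le n$, we have $\sum_kG[k](S,S^c)\le1/4$. The quantity $\max_{i\in S}|x_i[k]-1/2|$ grows by at most $G[k](S,S^c)$ at step $k$, so the opinions in $S$ stay in $[1/4,3/4]$.

In phase $\ell$, some voter places weight at least $b_\ell/n$ on $S$. At each step of the phase, this voter changes its opinion with conditional probability at least $b_\ell/(4n)$. These probabilities add up to at least $1/(4n)$ in every phase. By the conditional Borel--Cantelli lemma, votes almost surely change infinitely often, and (d) fails.

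Suppose next that the relay graph has a cycle other than a loop. Extend it periodically to $S_0\to S_1\to\cdots$, and choose $G[k]\in\cG$ with $G[k](S_{k+1},S_k^c)\le2^{-k-3}$. Start all opinions at $1/2$. At step $k$, let the agents of $S_{k+1}$ average and the others vote. By induction, $|x_i[k]-1/2|\le\sum_{t<k}2^{-t-3}$ for $i\in S_k$. Thus, for $k\ge1$,
\begin{equation}\label{eq:relay}
x_i[k]\in[1/4,3/4]\ \text{ for } i\in S_k,\qquad x_i[k]\in\{0,1\}\ \text{ for } i\notin S_k .
\end{equation}
Some agent belongs to some but not all sets of the cycle. Its opinion cannot converge, so (d) fails again.
\end{IEEEproof}

The exact condition for consensus follows. The loop $[n]\to[n]$ is present in every relay graph.

\begin{corollary}\label{cor:cons}
Every HMAN over $\cG$ achieves mean-square consensus if and only if $\cG$ is relay-acyclic and its relay graph has no loop other than $[n]\to[n]$. In that case all opinions converge almost surely to a common limit.
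\end{corollary}

\begin{IEEEproof}
Under the condition, $G(S,S^c)\ge\delta$ for every $G\in\cG$ and every nonempty proper $S$. So $\cG$ is cut-balanced with $K=n/\delta$, the persistent graph is connected, and Theorem \ref{th:main} applies. If the condition fails, some cycle or loop passes through a proper subset of $[n]$. The construction leading to (\ref{eq:relay}) then gives $R[k]\ge1/4$ at infinitely many nonrandom times.
\end{IEEEproof}

Three remarks describe the scope of these results.

\noindent{\em Remark 1:} Let $G_0$ be a block-diagonal stochastic matrix with ergodic blocks. Suppose there is $\gamma>0$ such that $G\ge\gamma G_0$ entrywise for all $G\in\cG$. Then $\cG$ is relay-acyclic. Indeed, a set $S$ on a cycle of length $\ell\ge1$ satisfies $G_0^\ell(S,S^c)=0$. It is therefore a union of blocks, and $S\to T$ then forces $T\subseteq S$. Three cases are worth noting.
\begin{itemize}
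\item If $G_0$ has one block, Corollary \ref{cor:cons} applies. Taking $\cG=\{G_0\}$ recovers the theorem of \cite{xr}.
\item If $G_0=I$, so that the self-weights are bounded below, cut-balance alone is necessary and sufficient for convergence of every HMAN over $\cG$. This remains true when only HMANs with fixed types are admitted, since Step 5 switches types only in its second construction.
\item For any such $G_0$, the matrices $(1-\epsilon)G_0+\epsilon H$, with $0\le\epsilon\le1/2$ and $H$ symmetric and stochastic, form a family satisfying (a). It may have both zero self-weights and arbitrarily weak links.
\end{itemize}

\noindent{\em Remark 2:} Under (a), a given schedule of matrices and types yields mean-square consensus from every starting time and state if and only if its persistent graph is connected. Sufficiency is part of Theorem \ref{th:main}. Conversely, let $S\ne[n]$ be a component. Start from $\one_S$ at a time $k_0$ with $\sum_{k\ge k_0}\Delta_{G[k]}(S)\le1/4$. Since $E\bx[k+1]=G[k]E\bx[k]$ and $\|G\one_S-\one_S\|_\infty\le\Delta_G(S)$, we have $\|E\bx[k]-\one_S\|_\infty\le1/4$ for all $k\ge k_0$.

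\noindent{\em Remark 3:} Under the condition of Corollary \ref{cor:cons} and with fixed types, $ER[k]$ decays exponentially, uniformly over the feedback rule. To see this, note that $D_t\ge\delta R[t]$. If there is a voter and $k\ge1$, then one of $\bx[k]$ and $\one-\bx[k]$ has largest entry $R[k]$. If there is none, the same is achieved by subtracting $\min_ix_i[k]$ from all opinions from time $k$ on. In both cases (\ref{eq:sum}) shows that the finite sums $a_k=\sum_{t\ge k}ER[t]$ satisfy $\delta a_k\le\lambda e^\lambda(a_k-a_{k+1})$ for $k\ge1$.

A family that fails the condition of Corollary \ref{cor:cons} may still force consensus for one particular assignment of types. To describe when, define the {\em pattern} of $\bx$ by replacing each entry in $(0,1)$ with the symbol $*$. For given types and a given matrix, the patterns that have positive probability after one step depend only on the current pattern. They are called its {\em successors}. The next notion is a stochastic counterpart of the cycles of disjoint sets used for averagers by Blondel and Olshevsky \cite{bo}.

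\begin{definition}
For fixed types, a {\em trap} is a nonempty set of patterns, each containing both a $0$ and a $1$, such that for every member there is $G\in\cG$ under which all its successors are members.
\end{definition}

\begin{theorem}\label{th:fixed}
Let $\cG$ be closed, and fix an assignment of types. Every HMAN over $\cG$ with these types achieves mean-square consensus if and only if
\begin{itemize}
\item[(i)] there is no trap, and
\item[(ii)] either $V=\emptyset$, or the relay graph has no cycle or loop consisting of subsets of $V^c$.
\end{itemize}
In that case consensus is also almost sure.
\end{theorem}

\begin{IEEEproof}
From a state whose pattern lies in a trap, feedback can keep $R[k]=1$ forever. If (ii) fails, extend the cycle or loop periodically to $S_0\to S_1\to\cdots$. By compactness there are $G[k]\in\cG$ with $G[k](S_{k+1},S_k^c)=0$. If all opinions start at $1/2$, the agents of $S_k$ hold $1/2$ at time $k$, while the voters hold $0$ or $1$ for $k\ge1$. So both conditions are necessary.

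Now assume (i) and (ii). Let $P_Gu(\bx)$ be the expectation of $u$ after one step from $\bx$ under $G$. It is a finite sum over polls and votes, and is continuous in $(G,\bx)$ when $u$ is continuous. Hence
\[
u_0=1-R,\qquad u_{t+1}=u_0+\min_{G\in\cG}P_Gu_t
\]
defines a nondecreasing sequence of continuous nonnegative functions on $[0,1]^n$. Let $\mathcal Z$ be their common zero set. For $\bx\in\mathcal Z$ we have $R(\bx)=1$, and the sets $\{G\in\cG:P_Gu_t(\bx)=0\}$ are nonempty, compact and nested. A matrix in their intersection sends $\bx$ into $\mathcal Z$ with probability one. If $\mathcal Z$ were nonempty, its patterns would thus form a trap.

So $\mathcal Z=\emptyset$, and by compactness some $u_L$ has a positive minimum, which we write as $2(L+1)c_1$. By induction, $u_L(\bx[k])\le E\big(\sum_{t=0}^L(1-R[k+t])\mid\cF_k\big)$. A variable in $[0,1]$ with mean at least $2c_1$ is at least $c_1$ with probability at least $c_1$. Therefore
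\begin{equation}\label{eq:escape}
P\Big(\min_{0\le t\le L}R[k+t]\le1-c_1\,\Big|\,\cF_k\Big)\ge c_1 .
\end{equation}

If $V=\emptyset$, then $R[k]$ is nonincreasing and the updates commute with affine changes of the opinion scale. Applying (\ref{eq:escape}) after rescaling $\bx[k]$ to range $1$ gives $ER[k+L]\le(1-c_1^2)ER[k]$. Almost-sure consensus follows.

Let $V\ne\emptyset$, and write $M[k]=\max_ix_i[k]$. We claim that there is $c_2>0$ such that
\begin{equation}\label{eq:absorb}
P\big(M[t]\to0\mid\cF_k\big)\ge c_2\quad\text{on the event }\{M[k]\le1-c_1\}.
\end{equation}
This suffices. Indeed, if $k\ge1$ and $R[k]\le1-c_1$, then some opinion is binary, so (\ref{eq:absorb}) applies to $\bx$ or to $\one-\bx$. Together with (\ref{eq:escape}), this gives $P(R[t]\to0\mid\cF_k)\ge c_1c_2$ for all $k\ge1$. L\'evy's zero-one law then gives almost-sure consensus.

To prove (\ref{eq:absorb}), fix $k$ and let $\tau$ be the first time after $k$ at which a voter holds $1$. The maximum $M$ is nonincreasing on $[k,\tau)$. For $t\ge0$, put
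\[
S_t=\{i:\ x_i[k+t]>(1-\beta^t)M[k]\},\qquad T_t=T_{G[k+t]}(S_t).
\]
Call step $k+t$ {\em good} if every copier outside $T_t$ polls an agent outside $S_t$. This has conditional probability at least $\beta^n$.

Suppose that the step is good and $k+t+1<\tau$. An averager outside $T_t$ places weight at least $\beta$ outside $S_t$, so its new opinion is at most $(1-\beta^{t+1})M[k]$. The same bound holds for the copiers outside $T_t$, and the voters hold $0$. Hence $S_{t+1}\subseteq T_t\setminus V$. By (\ref{eq:T}), either $S_{t+1}=\emptyset$ or $S_t\to S_{t+1}$. By (ii), a walk through subsets of $V^c$ has fewer than $\ell=2^n$ vertices. So if the first $\ell$ steps are good and $k+\ell<\tau$, then $S_\ell=\emptyset$, that is,
\begin{equation}\label{eq:contract}
M[k+\ell]\le(1-\beta^\ell)M[k].
\end{equation}

Applying (\ref{eq:contract}) to successive blocks of $\ell$ steps has two consequences. First, the nonincreasing sequence $\widetilde M[t]=M[t]1_{\{t<\tau\}}$, $t\ge k$, contracts in conditional mean by the factor $1-\beta^{(n+1)\ell}$ in each block. Thus
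\[
\sum_{t\ge k}E(\widetilde M[t]\mid\cF_k)\le C_1M[k],\qquad C_1=\ell\beta^{-(n+1)\ell}.
\]
A voter chooses $1$ at step $t$ with probability at most $M[t]$, so $P(\tau<\infty\mid\cF_k)\le nC_1M[k]$. Hence, if $M[k]\le\eta:=1/(2nC_1)$, then $\tau=\infty$ and $M[t]\to0$ with conditional probability at least $1/2$.

Second, while $M\le1-c_1$, a step is good and has all votes equal to $0$ with conditional probability at least $(\beta c_1)^n$. Choose an integer $j$ with $(1-\beta^\ell)^j\le\eta$. After $j\ell$ such steps, $M\le\eta$. This proves (\ref{eq:absorb}) with $c_2=\frac12(\beta c_1)^{nj\ell}$.
\end{IEEEproof}

For the original model of \cite{xr}, the criterion takes a simple form.

\begin{corollary}
With one matrix $G$ and fixed types, mean-square consensus is achieved from every initial state if and only if the Markov chain $G$ has a single recurrent class, this class is aperiodic, and it contains a voter whenever $V\neq\emptyset$.
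\end{corollary}

\begin{IEEEproof}
Since $E\bx[k]=G^k\bx[0]$, consensus requires the differences between the rows of $G^k$ to vanish. So there is a single recurrent class, and it is aperiodic. This class carries a loop of the relay graph, so by (ii) it meets $V$ if $V\ne\emptyset$.

Conversely, under the stated conditions some power $G^L$ has a positive column, say column $j$. An agent that gives positive weight to an opinion below $1$ moves below $1$ with positive probability. So if $x_j[0]<1$, then with positive probability no opinion equals $1$ at time $L$. The case $x_j[0]>0$ is symmetric, and (i) follows. A set $S$ on a cycle of length $\ell\ge1$ has $G^{t\ell}(S,S^c)=0$ for all $t$. It therefore contains the recurrent class, which gives (ii).
\end{IEEEproof}

The effect of feedback can be seen in an example with three voters. Let $\cG$ consist of the six relabelings of the ergodic matrix
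\[
\begin{bmatrix}0&1/2&1/2\\1&0&0\\1/3&1/3&1/3\end{bmatrix}.
\]
A nonconstant binary state has one dissenter. If the dissenter is given role 1, the agents in roles 1 and 2 disagree after the step. The nonconstant binary patterns thus form a trap, and feedback can prevent consensus forever. Yet every scheduled HMAN with these types reaches consensus almost surely. Indeed, if the dissenter does not have role 1, the step produces unanimity with probability at least $1/6$. If it does, each of two agents becomes the next dissenter with probability at least $1/3$, and the schedule can give role 1 to only one of them. So unanimity occurs within two steps with probability at least $1/18$.

\section{Bounds on the Consensus Time under Feedback}

The constants obtained above grow very rapidly with $n$. Much better bounds are available when the matrices share a stationary vector, as doubly stochastic matrices do. For $0<\epsilon<1$, define the {\em consensus time} $N_\epsilon$ as the total number of times $k\ge0$ at which $R[k]>\epsilon$. It is at least the first time at which $R[k]\le\epsilon$.

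Suppose that a positive probability vector $\pi$ satisfies $\pi^TG=\pi^T$ for all $G\in\cG$. Write $\pi(S)=\sum_{i\in S}\pi_i$, and set
\[
\kappa=\inf_{G\in\cG}\ \min_{\emptyset\ne S\ne[n]}\ \sum_i\pi_i^2\,G(\{i\},S)\,G(\{i\},S^c).
\]
The sum is the one-step variance of the $\pi$-weighted mean in a pure voter model started from $\one_S$. This variance is a standard tool for that model, see e.g.\ \cite{vz}. The next result shows that it also controls the hybrid model, at the cost of an explicit factor.

\begin{theorem}\label{th:time}
Suppose that the matrices in $\cG$ share the positive stationary vector $\pi$, that $\kappa>0$, and that the types are fixed with $V\neq\emptyset$. Put
\[
b=\frac{2\pi(V^c)}{\min_{v\in V}\pi_v},\qquad\Lambda=\frac{1+b}{\kappa}.
\]
Then every such HMAN over $\cG$ satisfies, for $k\ge1$ and $0<\epsilon<1$,
\[
\sum_{t\ge k}ER[t]\le\frac\Lambda4\,e^{-(k-1)/\Lambda},\qquad EN_\epsilon\le\Lambda\ln(e/\epsilon).
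\]
\end{theorem}

\begin{IEEEproof}
Define $Q(\bx)=\pi^T\bx\,(1-\pi^T\bx)$ and
\[
J(\bx)=\sum_{i<j}\pi_i\pi_j|x_i-x_j|=\int_0^1\pi(S_\theta(\bx))\big(1-\pi(S_\theta(\bx))\big)\,d\theta .
\]
By concavity, $J\le Q\le1/4$. Fix $k\ge1$, condition on $\cF_k$, and write $\bx=\bx[k]$ and $f_i=f_i[k]$. The voters' entries of $\bx$ are binary, so $Q(\bx)\le R(\bx)$.

As observed in \cite{xr}, a voter may equivalently copy and then round. Let $\bz$ be obtained from $\bx$ by letting every agent copy, and let $\by$ be obtained from $\bz$ by rounding the voters' entries. Replacing the averagers' entries of $\by$ by their means produces the law of $\bx[k+1]$. Since $J$ is convex and the entries are independent, $EJ(\bx[k+1])\le EJ(\by)$.

The variable $\pi(S_\theta(\bz))$ has mean $\pi(S_\theta(\bx))$. Its variance is at least $\kappa$ when $\min_ix_i\le\theta<\max_ix_i$. Hence
\[
EJ(\bz)\le J(\bx)-\kappa R(\bx).
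\]
Rounding a value $s$ increases its expected distance from $t\in[0,1]$ by $2\min(s,t)(1-\max(s,t))$. This is at most $2s(1-s)$, and it vanishes when $t$ is binary. Rounding the voters one at a time therefore gives
\[
E(J(\by)\mid\bz)-J(\bz)\le2\sum_{v\in V}\pi_vz_v(1-z_v)\sum_{w\ne v}\pi_w1_{\{0<z_w<1\}} .
\]
The entries of $\bz$ are independent, and $E(z_v(1-z_v))\le f_v(1-f_v)$. A nonbinary entry must have been copied from $V^c$, so stationarity gives $\sum_w\pi_wP(0<z_w<1)\le\pi(V^c)$. Altogether,
\[
EJ(\bx[k+1])\le J(\bx)-\kappa R(\bx)+b\sum_{v\in V}\pi_v^2f_v(1-f_v).
\]

The variable $\pi^T\bx[k+1]$ has mean $\pi^T\bx$, and its variance is at least $\sum_{v\in V}\pi_v^2f_v(1-f_v)$. So $Q$ decreases in mean by at least this amount. The function $H=J+bQ$ thus satisfies
\[
EH(\bx[k+1])\le H(\bx)-\kappa R(\bx)\le(1-1/\Lambda)H(\bx),
\]
where the last step uses $H(\bx)\le(1+b)R(\bx)$. Removing the conditioning, we get
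\[
\kappa\sum_{t\ge k}ER[t]\le EH(\bx[k])\le\frac{1+b}4\,e^{-(k-1)/\Lambda},
\]
which is the first bound. For the second, take $k=1+\lceil\Lambda\ln(1/\epsilon)\rceil$. Markov's inequality gives
\[
EN_\epsilon\le k+\epsilon^{-1}\sum_{t\ge k}ER[t]\le2+\Lambda\ln(1/\epsilon)+\Lambda/4 .
\]
Finally $2+\Lambda/4\le\Lambda$, because $\kappa\le1/4$ and hence $\Lambda\ge4$.
\end{IEEEproof}

The tightness of the bound is examined on paths. For $0<\alpha\le1/3$, let $\mathcal P_\alpha$ be the family of matrices $I-\alpha\mathcal L$, where $\mathcal L$ is the Laplacian of a path through all $n$ agents in any order.

\begin{theorem}\label{th:path}
Let $0<\alpha\le1/3$, $0<\epsilon<1/2$, $1\le m_v\le n$, and $h=n-m_v+1$. Then
\[
\frac{h}{8\alpha}\Big((1-2\epsilon)^2n^2-n-1\Big)\ \le\ \sup EN_\epsilon\ \le\ \frac{3n^2h}{2\alpha}\ln(e/\epsilon),
\]
where the supremum is over all HMANs over $\mathcal P_\alpha$ with fixed types and $m_v$ voters.
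\end{theorem}

\begin{IEEEproof}
Here $\pi$ is uniform, so $1+b=2h-1$. Every nontrivial cut is crossed by an edge, and each endpoint of this edge places weight $\alpha$ or $2\alpha$ across the cut. Hence $\kappa\ge2\alpha(1-\alpha)/n^2\ge4\alpha/(3n^2)$, and Theorem \ref{th:time} gives the upper bound.

For the lower bound, let the other $a=h-1$ agents be averagers, with opinions $y_1,\dots,y_a$ starting at $1/2$. Start $\lfloor m_v/2\rfloor$ voters at $1$ and the rest at $0$. At each step, form the path by listing first the voters holding $0$, then the averagers in their fixed order, and then the voters holding $1$.

The total $s_k=\sum_ix_i[k]$ is a bounded martingale with $|s_0-n/2|\le1/2$. Let $\sigma_k^2$ be the conditional variance of $s_{k+1}-s_k$. We claim that, along every trajectory,
\begin{equation}\label{eq:var}
\sum_{k<t}\sigma_k^2\le\frac{2\alpha t}{h}+\frac h4 .
\end{equation}
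If $a=0$, at most two voters can change, each with probability $\alpha$, and the claim is clear. Let $a\ge1$. Put $A_k=\alpha y_1[k]$ if some voter holds $0$, and $A_k=0$ otherwise. Put $B_k=\alpha(1-y_a[k])$ if some voter holds $1$, and $B_k=0$ otherwise. Only the voters adjacent to the averagers can change, and they do so with probabilities $A_k$ and $B_k$. So $\sigma_k^2\le A_k+B_k$.

Consider $Z_k=\sum_{i=1}^a(i-h/2)\,y_i[k]$, which satisfies $Z_0=0$ and $Z_k\le h^2/8$. In one step, averager $1$ loses $A_k$ through its edge to a voter, and averager $a$ gains $B_k$ in the same way. Also, the amount $\alpha(y_{i+1}[k]-y_i[k])$ passes from averager $i+1$ to averager $i$. Therefore
\[
Z_{k+1}-Z_k=\Big(\frac h2-1\Big)(A_k+B_k)-\alpha\big(y_a[k]-y_1[k]\big)\ge\frac h2(A_k+B_k)-\alpha .
\]
Summing over $k<t$ proves (\ref{eq:var}).

Let $\tau$ be the first time at which $R[k]\le\epsilon$. Then $\tau\le N_\epsilon$, so $E\tau<\infty$ by the upper bound. At time $\tau$ all opinions are within $\epsilon$ of a voter's binary opinion, so $|s_\tau-n/2|\ge(1/2-\epsilon)n$. Optional stopping and (\ref{eq:var}) give
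\[
\frac{(1-2\epsilon)^2n^2}{4}-\frac14\le E\sum_{k<\tau}\sigma_k^2\le\frac{2\alpha}{h}E\tau+\frac h4 .
\]
Since $h\le n$, the lower bound follows.
\end{IEEEproof}

For fixed $\alpha$ and $\epsilon$, the worst-case consensus time thus has order $n^2(n-m_v+1)$ as $n\to\infty$, uniformly in $m_v$. With voters only, this is the order $n^2$ found for cycles in \cite{bgkm}. With a single voter, a network that keeps moving this voter to the end of the path matching its vote delays consensus to order $n^3$, and no rule for rewiring the path gives a larger order.

\end{document}
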